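# A RANDOMIZED (3/2 + η)-APPROXIMATION FOR INTEGER COVERING PROGRAMS WITH GRAPHIC MATRICES

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the following augmentation problem. Given a tree with an integer demand on each edge, and a set of links with nonnegative weights and integer capacities, find a minimum weight multiset of links that respects the capacities and covers every tree edge as often as demanded. This is the integer covering program whose constraint matrix is graphic. Conforti, Galluccio and Proietti approximated it within a factor 2 in the absence of capacities. For every fixed η > 0, we give a randomized polynomial time algorithm that always returns a feasible solution, of expected weight at most 3/2 + η times the optimum. Demands and capacities are arbitrary and may be written in binary. Moreover, for any choice of a root, the factor 3/2 applies only to links that do not join a node to one of its ancestors.

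## 1. Introduction

A tree network survives the failure of an edge if enough additional links cross the cut that the failure creates. The required number may differ from edge to edge, and each link may be available in a limited number of copies. Choosing the links at minimum cost is an integer program whose columns are incidence vectors of paths in a tree. Such a matrix is called *graphic*.

Conforti, Galluccio and Proietti [5] characterized the graphic matrices that are network matrices, for which the program is solved by a circulation. They derived a 2-approximation algorithm for all graphic matrices and all demands [5, Theorem 8.1]. It splits every link at the least common ancestor of its endnodes, and so may pay for a link twice.

When all demands are 1, we have the NP-hard *weighted tree augmentation problem*, for which the ratio 2 goes back to Frederickson and JáJá [8]. For bounded weights it was improved by Adjiashvili [1], and then to 3/2 + η by Fiorini, Groß, Könemann and Sanità [7]. For arbitrary weights, Traub and Zenklusen obtained 1 + ln 2 + η [13] and 3/2 + η [14], and Cohen-Addad, Drygala, Klein and Svensson [4] obtained a randomized ratio below 1.49. Alimi, Byrka and Mömke [2] recently bounded the integrality gap of the natural relaxation by 1.86.

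Less is known for other demands. Könemann, Parekh and Pritchard [10] obtain the ratio 1 + O(1/μ) when all demands are at least μ and there are no capacities. Neuwohner, Silina and Zlatin [11] obtain 1.75 + η for directed tree augmentation with bounded ratio between the weights; the directed problem includes the uncapacitated case with all demands equal to 2. For general demands, the best published ratio we know of is 2.

In this paper we give a randomized algorithm with expected ratio 3/2 + η for nonnegative weights and arbitrary demands and capacities. Its running time is polynomial for fixed η, with a very large exponent. The guarantee is relative to the integer optimum. In the special case of unit demands, the ratio of [4] remains smaller than ours.

We take the better of two roundings, each of which pays twice for a different class of links. This scheme is due to [1, 7], and the reduction of one rounding to a matching problem is due to [7]. It was extended to arbitrary weights in [4], whose distinction between correlated and uncorrelated parts of the tree is the model for our tied and untied edges. Our dynamic program uses a width bound of the kind found in [11], and Section 6 adapts the merging technique of Chekuri, Vondrák and Zenklusen [3].

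With unit demands, an edge that is fractionally covered many times can be covered cheaply and contracted. With general demands such an edge may be tight, and this is the difficulty we have to overcome. We show that edges of very large load can be repaired cheaply whenever the rounding has small variance. Small variance requires that pieces of the tree be sampled independently, which endangers the edges just above those pieces. A superadditive potential shows that this damage is small at some scale.

The paper is organized as follows. Section 2 contains the definitions and the classical results we use. Section 3 reduces the rounding to approximate covering. In Sections 4 and 5 we decompose the tree and obtain two polynomially solvable covering problems. Sections 6 and 7 describe the two roundings. Section 8 presents the algorithm and the main theorem, and Section 9 gives two consequences.

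## 2. Basic definitions

Let $T=(V,E)$ be a tree and $G=(V,F)$ a loopless multigraph, whose edges are called *links*. A link *covers* the edges of the path of $T$ between its endnodes, and $F(e)$ is the set of links covering $e$. The *graphic matrix* $A$ of $(G,T)$ has the incidence vectors of the sets $F(e)$ as rows. The *graphic IP problem* is

$$\min\{w^Tz:\ Az\ge b,\ 0\le z\le c,\ z\text{ integral}\},\tag{1}$$

where $w\ge0$ is rational and $b,c\ge0$ are integral. We assume that (1) is feasible. Infinite capacities are allowed, since they can be replaced by $\max_e b_e$. For a vector $y$ we write $y(S)=\sum_{s\in S}y_s$.

Root $T$ at any node. For convenience, we add above the root an edge $e_0$ of demand 0, covered by no link. A path, or a link, is *vertical* if one endnode is an ancestor of the other. Two edges are *incomparable* if no vertical path contains both. The *apex* of a link is the least common ancestor of its endnodes. It divides the path of the link into one or two nonempty vertical paths, called *halves*. Let $H$ be the family of all halves, and $H(e)$ the family of those containing $e$. A vector indexed by links is also read on halves, and later on parts of halves, by taking the value of the corresponding link.

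We use three classical results.

**(F1)** The incidence matrix of edges and vertical paths of a rooted tree is a network matrix, hence totally unimodular. Its covering programs with integral demands and bounds have integral optimal solutions, computable in polynomial time (see [5]).

**(F2)** If $B$ is an integral matrix and the absolute values in each column sum to at most 2, then integer programs with constraints $Bu=d$ and bounds on $u$ are solvable in polynomial time (Edmonds and Johnson [6]; see [12, Chapter 36]).

**(F3)** For rational polyhedra of polynomially bounded vertex complexity, optimization and separation are polynomially equivalent. Given either, one can find a point of a nonempty polyhedron in polynomial time. One can also write a point of a pointed polyhedron as a convex combination of vertices plus a recession direction [9, Sections 6.4 and 6.5].

## 3. Formulating the rounding problem

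Fix $\varepsilon$ such that $1/\sqrt\varepsilon$ is an integer at least 3. Running times are polynomial for fixed $\varepsilon$, and the constants in $O(\cdot)$ are absolute. In Sections 3–7 we are given a rational vector $x$ with

$$Ax\ge b,\qquad x\ge0,\qquad (1+\sqrt\varepsilon)\,x\le c.\tag{2}$$

We call $x(S)$ the *mass* of $S$, and $\lambda(e)=x(F(e))\ge b_e$ the *load* of $e$. Let $W(S)=\sum_{s\in S}w_sx_s$ and $W=W(F)$. Then $W(H)\le2W$.

A *mixed solution* is a pair $z\in\mathbb Z^F_{\ge0}$, $y\in\mathbb Q^H$ with $z_h\le y_h\le c_h$ for every half $h$. Its *cost* is

$$w^Tz+\sum_{h\in H}w_h(y_h-z_h).$$

To *raise* $h$ to $\alpha\le c_h$ means to replace $y_h$ by $\max\{y_h,\alpha\}$. This costs at most $w_h\alpha$. An edge $e$ is *served* if $y(H(e))\ge b_e-3\varepsilon\lambda(e)$.

**Lemma 3.1.** *From a mixed solution of cost $C$ that serves every edge, one can compute a feasible solution of (1) of weight at most $C+O(\sqrt\varepsilon)W$.*

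*Proof.* Let $\gamma=3\sqrt\varepsilon\le1$ and $y'=(1-\gamma)y+\gamma\max\{y,(1+\sqrt\varepsilon)x\}$. Then $y\le y'\le c$, the cost increases by $O(\sqrt\varepsilon)W$, and

$$y'(H(e))\ge(1-\gamma)(b_e-3\varepsilon\lambda(e))+\gamma(1+\sqrt\varepsilon)\lambda(e)\ge b_e.$$

Thus $y'-z$ is a fractional covering by halves of the demands $b-Az$, within the bounds $c-z$. By (F1) we find an integral covering $u$ of no greater weight. Give each link $\ell$ the multiplicity $z_\ell+\max_hu_h$, where $h$ ranges over its halves. ∎

A random vector $y\ge0$ is *$D$-concentrated* on $H'\subseteq H$ if

$$\mathbb E\big[\max\{0,x(S)-y(S)\}^2\big]\le D\,x(S)$$

for every $S\subseteq H'$ whose members have a common edge. Raising preserves this property.

**Lemma 3.2.** *Let $y$ be $D$-concentrated on $H'$, with $D\ge1$. By raising some halves to $x$, in polynomial time and at expected cost $O(\varepsilon)W$, one can ensure that every edge $e$ satisfies*

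$$y(H'\cap H(e))\ge(1-\varepsilon)\,x(H'\cap H(e))-D/\varepsilon^4.$$

*Proof.* Let $L=D/\varepsilon^4$. Let $P_t=\{h\in H':w_h\ge2^t\}$ and $P_t(e)=P_t\cap H(e)$. The integer $t$ ranges from a value for which $P_t$ contains all halves of $H'$ of positive weight to a value for which $P_t$ is empty. Call $e$ *$t$-deficient* if

$$y(P_t(e))<(1-\varepsilon)x(P_t(e))-L.$$

We simultaneously raise all halves of $H'$ of weight 0, and every half of $P_t\setminus P_{t+1}$ that contains a $t$-deficient edge. Given $e$, take the least $t$ for which $e$ was not $t$-deficient. All halves of $H'\setminus P_t$ containing $e$ are raised, so the required inequality holds.

We claim that the halves of $P_t$ containing a $t$-deficient edge have expected mass $O(\varepsilon)X$, where $X=x(P_t)$. This suffices, because $\sum_t2^{t+1}x(P_t)\le4W(H')$.

A deficient edge has $x(P_t(e))>L$. Fix $\Lambda\in\{L,2L,4L,\dots\}$ and consider the edges with $\Lambda<x(P_t(e))\le2\Lambda$. If there are any, then $X>\Lambda$.

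List the nodes in preorder. The nodes below an edge $e$ form an interval $V_e$, and a half contains $e$ if and only if exactly one of its endnodes is in $V_e$. Give each node the mass of the halves of $P_t$ having it as an endnode. Cut the list greedily into *runs*, each being a single node or having mass at most $\varepsilon\Lambda/4$. Two consecutive runs have total mass greater than $\varepsilon\Lambda/4$, so there are $O(X/(\varepsilon\Lambda))$ runs.

Group the edges under consideration according to the pair of runs containing the first and the last node of $V_e$. The intervals $V_e$ are laminar, so no two pairs interlace. The pairs therefore form an outerplanar graph, with loops, on the runs. Hence there are $O(X/(\varepsilon\Lambda))$ groups.

Within a group, the sets $V_e$ differ only inside the two end runs, and only if these are not single nodes. So the halves of $P_t$ containing some but not all edges of the group have mass at most $\varepsilon\Lambda/2$. Let $S$ consist of the halves of $P_t$ containing all of them. If an edge $e$ of the group is deficient, then

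$$y(S)\le y(P_t(e))<x(P_t(e))-\varepsilon\Lambda\le x(S)-\varepsilon\Lambda/2.$$

As $x(S)\le2\Lambda$, this has probability at most $8D/(\varepsilon^2\Lambda)$. The halves of $P_t$ meeting the group have mass at most $3\Lambda$. So all groups together contribute expected mass $O(XD/(\varepsilon^3\Lambda))$. Summing over $\Lambda$ gives $O(XD/(\varepsilon^3L))=O(\varepsilon)X$. ∎

## 4. Branches and segments

Define the integer constants

$$m=\varepsilon^{-3},\qquad a_0=1,\qquad K_j=a_{j-1}\varepsilon^{-2-7m},\qquad a_j=5K_j^2/\varepsilon\qquad(1\le j\le\varepsilon^{-2}).$$

An edge is *$j$-light* if its load is at most $K_j$. Deleting the $j$-light edges partitions $V$ into *$j$-clusters*. Each cluster has one $j$-light *parent edge* immediately above it, and the other $j$-light edges incident with it are its *child edges*. Every $(j+1)$-cluster is contained in a $j$-cluster. For $e\ne e_0$, let $p_j(e)$ be the lowest $j$-light edge strictly above $e$.

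We construct sets of links $\emptyset=I_0\subseteq I_1\subseteq\cdots$. Given $I_{j-1}$, put

$$X_j(e)=F(e)\cap\big(F(p_j(e))\cup I_{j-1}\big),\qquad X_j(e_0)=\emptyset.$$

An edge $e$, light or not, is *$j$-tied* if $x(X_j(e))\ge\varepsilon$. The set $I_j$ consists of $I_{j-1}$ and of every link that covers a $j$-tied child edge of the $j$-cluster containing its apex. Since $X_j(e)\subseteq X_{j+1}(e)$, a $j$-tied edge is also $(j+1)$-tied.

**Lemma 4.1.** *Let $U$ be a $j$-cluster.*

*(i) At most $3K_j/\varepsilon$ child edges of $U$ are $j$-tied. The links of $I_j$ whose paths meet $U$ have mass at most $a_j$.*

*(ii) If $\ell\in I_j$ has its apex in $U$, then all edges between this apex and the highest node of $U$ are $j$-tied.*

*Proof.* We use induction on $j$. Let $p$ be the parent edge of $U$.

(i) A link covering $p$ covers at most one child edge of $U$, and any link covers at most two. So the sum of $x(X_j(e))$ over the child edges is at most $K_j+2a_{j-1}\le3K_j$. This proves the first assertion. A link of $I_j$ meeting $U$ belongs to $I_{j-1}$, or covers $p$, or covers a $j$-tied child edge of $U$. These links have mass at most $a_{j-1}+K_j+3K_j^2/\varepsilon\le a_j$.

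(ii) For links of $I_{j-1}$ the assertion follows by induction. Otherwise $\ell$ covers a $j$-tied child edge $e$ of $U$. Let $f$ be an edge of $U$ above the apex of $\ell$, so that $p_j(f)=p_j(e)=p$. If all links of $X_j(e)$ cover $f$, then $X_j(e)\subseteq X_j(f)$ and $f$ is $j$-tied. If some $\ell'\in X_j(e)$ does not cover $f$, then it does not cover $p$, and so $\ell'\in I_{j-1}$. Its apex lies in $U$ below $f$, and the assertion for $\ell'$ shows that $f$ is $j$-tied. ∎

Choose $j$ with $W(I_j\setminus I_{j-1})\le\varepsilon^2W$. From now on we omit this index, and we put $K=K_j$ and $a=a_{j-1}$. Links in $I_{j-1}$ are *inner*, links in $I_j\setminus I_{j-1}$ are *exceptional*, and all other links are *outer*. We use the same words for their parts. By Lemma 4.1(i),

$$\text{the inner links covering any given edge have mass at most }a.\tag{3}$$

Let $T'$ be obtained by contracting the edges that are not light. A *branch* consists of an untied edge of $T'$, called its *top*, and of all edges reached from it by descending in $T'$ through tied edges only. The branches partition the light edges, and an edge has at most $3K/\varepsilon$ children in its branch.

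Let $\lambda(e,f)=x(F(e)\cap F(f))$. We partition each branch into *cells*, proceeding downwards. The top of the branch starts a cell. Let $e$ be any other edge, and let $g$ be the top of the cell containing its parent. Then $e$ joins this cell if $\lambda(e,g)\ge\varepsilon$, and otherwise $e$ is the top of a new cell.

The light edges of a half $h$, if any, form a vertical path of $T'$. Let $t_h$ be the highest of them. We say that $h$ *stops* at a cell top $g\in h$ in either of two cases:

- $g$ is untied and the link of $h$ belongs to $X(g)$;
- $g$ is tied and $\lambda(g,t_h)<\varepsilon$.

The light edges of $h$ strictly above its highest stop form its *head*. If there is no stop, the head consists of all its light edges. If $h$ stops at $t_h$, it has no head. The remaining light edges are divided into *tails*, one in each cell they meet. Heads and tails are called *segments*.

**Lemma 4.2.** *The segments have the following properties.*

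*(i) Every segment lies in one branch, and every head meets at most two cells.*

*(ii) The tails in a cell have mass at most $2\varepsilon$.*

*(iii) Every outer head contains the top of its branch. Two heads of the same outer link lie in different branches.*

*(iv) If an inner link has two heads, their highest edges are children of a common edge $p$ of their branch. Some edge of that branch at or above $p$ has load at most $a$.*

*(v) For every light edge $e$, the lowest edges of the segments containing $e$ lie on at most $2(K/\varepsilon)^2$ vertical paths descending from $e$.*

*Proof.* (i) A half containing an untied light edge and its parent in $T'$ stops at that edge. Suppose that the head of $h$ meets three consecutive cells, the last two having tops $g'$ and $g''$. Then $g''$ is tied and $\lambda(g'',t_h)\le\lambda(g'',g')<\varepsilon$. So $h$ stops at $g''$, a contradiction.

(ii) Let $g$ be the top of the cell and $g_0$ the top of its branch. A half with a tail in the cell contains $g$ and stops at some $g'$ at or above $g$. If $g'$ is at or above $g_0$, its link belongs to $X(g_0)$, which has mass less than $\varepsilon$. Otherwise $g'$ is tied, and $\lambda(g,t_h)\le\lambda(g',t_h)<\varepsilon$. Among the halves of this second kind, choose $h$ with $t_h$ lowest. All of them contain $g$ and $t_h$, so their mass is less than $\varepsilon$.

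(iii) The edge $t_h$ is a child edge of the cluster containing the apex. For an outer link it is therefore untied. The link is not in $I_{j-1}$ and does not cover the parent edge of that cluster, so $h$ does not stop at $t_h$. The two halves of a link have different edges $t_h$.

(iv) An inner half stops at $t_h$ if $t_h$ is untied. So both highest edges are tied children of the parent edge $p$ of the cluster containing the apex. Let $p'$ be the parent edge of the $(j-1)$-cluster containing the apex. It is light, lies at or above $p$, and has load at most $K_{j-1}\le a$. By Lemma 4.1(ii), every edge above the apex and strictly below $p'$ is tied. Hence $p'$ is in the branch of $p$.

(v) Any pairwise incomparable edges $f$ below a light edge $g$ satisfy $\sum_f\lambda(f,g)\le K$. Thus a cell has at most $K/\varepsilon$ lowest edges. A segment containing $e$ ends in the cell of $e$, or is a head ending in a cell immediately below it. In the second case the top $g'$ of that cell satisfies $\lambda(g',e)\ge\lambda(g',t_h)\ge\varepsilon$. These tops are pairwise incomparable, so there are at most $K/\varepsilon$ of them. Hence $(1+K/\varepsilon)K/\varepsilon$ paths suffice. ∎

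Put $\kappa_i=a\varepsilon^{-2-7i}$ for $0\le i\le m$, so that $\kappa_m=K$.

**Corollary 4.3.** *Let $1\le i\le m$. Suppose that, in a random mixed solution, $y$ is $(2\kappa_{i-1}/\varepsilon)$-concentrated on the outer halves and $y\ge x$ on the exceptional halves. Then all edges of load greater than $\kappa_i$ can be served by raising halves, at expected cost $O(\varepsilon)W$.*

*Proof.* Lemma 3.2 and (3) give $y(H(e))\ge(1-\varepsilon)\lambda(e)-a-2\kappa_{i-1}/\varepsilon^5$. Each of the two subtracted terms is at most $\varepsilon\kappa_i$. ∎

## 5. Two solvable covering problems

A *cover* is an integral vector $\zeta$ on the segments such that

$$0\le\zeta_s\le\min\{c_s,K\}\quad\text{for every segment }s,\qquad\sum_{s\ni e}\zeta_s\ge b_e\quad\text{for every light edge }e.$$

It is an *outer cover* if it takes equal values on the two heads of every outer link that has two heads. An *inner cover* is defined in the same way with inner links. Let $\mathcal P_{\rm out}$ and $\mathcal P_{\rm in}$ be the convex hulls of the outer and of the inner covers, each enlarged by adding the nonnegative orthant.

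For a vector $z$ on the links, let $\bar z$ be the corresponding vector on the segments. Light edges have demand at most $K$. So if $z$ is feasible for (1), then $\min\{\bar z,K\}$ is a cover of both kinds, and

$$\bar z\in\mathcal P_{\rm out}\cap\mathcal P_{\rm in}.\tag{4}$$

**Lemma 5.1.** *A nonnegative linear function can be minimized in polynomial time over the outer covers, and also over the inner covers.*

*Proof.* (Outer covers) Regard each branch as a separate tree, directed away from its own copy of the upper endnode of its top. Add slack variables to its covering constraints. As in [5, Section 6], multiply the resulting equations by the node-arc incidence matrix of this tree with the root row deleted, which is nonsingular.

Every column now has at most two nonzero entries, equal to $\pm1$. By Lemma 4.2(iii), the column of an outer head has only one. Identifying the variables of two heads of an outer link adds two such columns. Hence (F2) applies.

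(Inner covers) Drop the equalities, and charge both heads of an inner link at the larger of their two values. This is an equivalent problem with a monotone objective, so it has an optimal solution that is a minimal cover. View such a cover as a multiset of segments.

At most $2K$ of its members contain an edge $e$ and end on a given vertical path descending from $e$. Otherwise, keep $K$ of them reaching highest and $K$ reaching lowest. Any further one can be deleted, since each of its edges remains covered $K$ times. By Lemma 4.2(v), at most $R=4K(K/\varepsilon)^2$ members contain $e$.

We now apply dynamic programming to each branch. A *state* of $e$ is a multiset of between $b_e$ and $R$ segments containing $e$ that respects the upper bounds. Its value is the least cost of segments lying strictly below $e$ that complete it to a covering of the part of the branch below $e$.

To compute this value, enumerate the states of the at most $3K/\varepsilon$ children of $e$ that agree with the given state on shared segments. Add their values and the cost of the segments whose highest edge is a child of $e$. By Lemma 4.2(iv), two heads of an inner link are charged in the same step. At the top of the branch, add the cost of the state itself. Since $R$ and $K$ are constants, all enumerations are polynomial. ∎

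We say that $x$ is *accepted* if $\bar x\in\mathcal P_{\rm out}\cap\mathcal P_{\rm in}$. Lemma 5.1, (F3) and (4) give the following.

**Corollary 5.2.** *One can decide in polynomial time whether $x$ is accepted. If it is not, one finds an inequality valid for all feasible solutions of (1) and violated by $x$. If it is, one finds a distribution on outer covers and a distribution on inner covers, each of polynomial support and with mean at most $\bar x$.*

The next lemma disposes of the tails.

**Lemma 5.3.** *Let $Q$ be a set of light edges, and $H_Q$ the family of halves whose heads meet $Q$. Let $\zeta$ be a random cover with $\mathbb E\zeta\le2\bar x$. Suppose that, for each $h\in H_Q$, $y_h$ is at least the value of $\zeta$ on the head of $h$. Then the edges of $Q$ can be served by raising halves, at expected cost at most $8\varepsilon W(H_Q)$.*

*Proof.* If $\zeta$ is positive on a tail of a cell $C$, raise to $x$ all halves whose heads meet $C\cap Q$. By Lemma 4.2(ii) this happens with probability at most $4\varepsilon$. A head meets at most two cells, which gives the cost bound.

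Let $e\in C\cap Q$; we may assume $b_e\ge1$. If no tail of $C$ is used, then $y(H(e))\ge b_e$. Otherwise $y(H(e))\ge\lambda(e)-2\varepsilon\ge b_e-2\varepsilon\lambda(e)$. ∎

In the next two sections $x$ is accepted. Let $W_{\rm in}$ and $W_{\rm out}$ be the sums of $w_\ell x_\ell$ over the *nonvertical* inner and outer links, respectively.

## 6. Rounding by circulations

Call an outer link *anchored* if it has a head. If a vector on the segments takes a common value on the heads of an anchored link, we regard this as its value on the link.

**Lemma 6.1.** *Let $\zeta',\zeta''$ be outer covers with average $\xi$, and let $q$ be a positive integer. One can sample in polynomial time an outer cover $\xi+u+v$ such that $u\ge0$, $\mathbb Eu\le\xi/q$, $\mathbb Ev=0$, and*

$$\mathbb E[v(S)^2]\le q\,\xi(S)\qquad\text{for every set }S\text{ of anchored links}.$$

*Proof.* Let $d=\zeta''-\zeta'$ and $d(e)=\sum_{s\ni e}d_s$. We build a digraph on the nodes of each branch, again regarded as a separate tree. A segment $s$ gives $|d_s|$ arcs between its endnodes, directed upwards if $d_s>0$ and downwards otherwise. An edge $e$ gives $|d(e)|$ arcs, directed downwards if $d(e)>0$ and upwards otherwise. The net flow across each fundamental cut is zero. So the digraph is Eulerian, and we decompose it into simple directed cycles.

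Start from $\zeta'$. To *apply* an arc of $s$ means to add the sign of $d_s$ to coordinate $s$. If we apply the segment arcs of any set of cycles, the coverage of $e$ changes by an amount between $0$ and $d(e)$. The result is therefore a cover.

Divide the arcs of the heads of each anchored link $\ell$ into $|d_\ell|$ *units*, each having one arc from every head of $\ell$. These arcs are incident with the roots of their branches, so a cycle contains at most two of them. Call two cycles adjacent if they share a unit. In each connected component, the units can be ordered cyclically so that two units meeting the same cycle are consecutive.

If a component has $n\ge q$ units, take $\lfloor n/q\rfloor$ positions $0,q,2q,\dots$ in this order and rotate them uniformly at random. *Cut* the units in these positions. Each unit is cut with probability at most $1/q$. The uncut units connect the cycles into classes with at most $2q$ uncut units each.

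Independently for each class, apply all its cycles or none, with probability 1/2 each. Then give the arcs of every cut unit the larger of their two values: applied if $d_\ell>0$, and not applied otherwise. This last step only increases the cover and respects the bounds. All arcs of a unit are treated alike, so we obtain an outer cover.

Relative to $\xi$, an arc of a cut unit contributes $+1/2$. Let $u$ be the sum of these contributions. Then $\mathbb Eu\le|d|/(2q)\le\xi/q$. Every other segment arc contributes $\pm1/2$ with a fair sign, and these contributions form $v$. Given the cuts, let $n_k\le 2q$ be the number of uncut units of links of $S$ in class $k$. The conditional second moment of $v(S)$ is at most

$$\sum_kn_k^2/4\le\frac q2\sum_{\ell\in S}|d_\ell|\le q\,\xi(S).\qquad∎$$

**Theorem 6.2.** *If $x$ is accepted, one can sample in polynomial time a mixed solution that serves every edge and has expected cost at most $W+W_{\rm in}+O(\varepsilon)W$.*

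*Proof.* Take the random outer cover of Corollary 5.2, treating the two heads of an outer link as one variable. We have $x_s\le\min\{c_s,K\}$ for every segment. By setting each variable to its upper bound with a suitable probability, we make the mean exactly $\bar x$.

Draw $2^N$ independent such covers, where $N$ is least with $2^N\ge K|F|$. For $k=N,\dots,1$, pair the $2^k$ current covers and merge the pairs independently by Lemma 6.1, with $q=k^2/\varepsilon$. Let $\xi_k$ be the average when $2^k$ covers remain. Then

$$\xi_{k-1}=\xi_k+u_k+v_k,$$

where $u_k\ge0$ and $v_k$ has mean zero given the earlier rounds. Moreover,

$$\mathbb E\xi_k\le\prod_{n\ge1}(1+\varepsilon/n^2)\,\bar x\le \exp(2\varepsilon)\,\bar x\le2\bar x.$$

Let $S$ be a set of anchored links. Every cover has value at most $K|F|$ on $S$, so $\operatorname{Var}\xi_N(S)\le x(S)$. Lemma 6.1 gives

$$\mathbb E[v_k(S)^2]\le2^{1-k}\,\frac{k^2}\varepsilon\,\mathbb E\xi_k(S)\le\frac{4k^2}{2^k\varepsilon}\,x(S).$$

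The variables $\xi_N(S),v_N(S),\dots,v_1(S)$ are uncorrelated, and $\sum_kk^22^{-k}=6$. Their sum thus has mean $x(S)$ and variance at most $25x(S)/\varepsilon$. The value $\xi_0(S)$ is at least this sum.

For an anchored link, let $z_\ell$ be its value in $\xi_0$. For any other outer link, round $x_\ell$ independently to $z_\ell\in\{\lfloor x_\ell\rfloor,\lceil x_\ell\rceil\}$, with mean $x_\ell$ and hence variance at most $x_\ell$. Put $y=z$ on the outer halves. There $y$ is $(25/\varepsilon)$-concentrated, and $25\le2\kappa_0$. For the remaining links put $z_\ell=0$, and let $y_h$ be the value of $\xi_0$ on the head of $h$, or 0 if there is none.

Outer links are paid for once, and other links at most once per half. So the expected cost is at most $W+W_{\rm in}+O(\varepsilon)W$. Raise the exceptional halves to $x$. Serve the light edges by Lemma 5.3, and the other edges by Corollary 4.3 with $i=1$. These steps have expected cost $O(\varepsilon)W$. ∎

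## 7. Rounding by independent blocks

Now let $\zeta$ be the random inner cover of Corollary 5.2. In this section, children, descendants and highest edges are always taken within a branch.

For a light edge $e$, let $\Omega(e)$ be the set of outer heads containing $e$, and let $\mu(e)=x(\Omega(e))\le\lambda(e)$. By Lemma 4.2(iii), the sets $\Omega(e)$ of the children of $f$ are disjoint subsets of $\Omega(f)$. Define

$$\tau(e)=\min\big\{\mathbb E[\varphi\cdot\zeta(\Omega(e))]:\ 0\le\varphi\le1/\varepsilon,\ \mathbb E\varphi=1\big\},\tag{5}$$

where $\varphi$ ranges over functions of $\zeta$. This is the mean of the lowest $\varepsilon$-fraction of the values of $\zeta(\Omega(e))$, known in risk theory as the expected shortfall. It is computable in polynomial time and satisfies

$$0\le\tau(e)\le\mu(e),\qquad\Pr[\zeta(\Omega(e))<\tau(e)]<\varepsilon,\qquad\Delta(f):=\tau(f)-\sum_{e\text{ child of }f}\tau(e)\ge0.\tag{6}$$

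For the first relation, take $\varphi=1$. If the second failed, the normalized indicator of that event would give a value below the minimum. For the third, use a minimizer for $f$ in the programs of its children.

A light edge $e$ has *level* $i\in\{1,\dots,m\}$ if $\kappa_{i-1}<\mu(e)\le\kappa_i$. For $f$ of level $i$, let $\sigma(f)$ be the sum of $\Delta$ over the edges of level $i$ at or below $f$. Call $f$ *bad* if $\sigma(f)>\varepsilon\mu(f)$.

**Lemma 7.1.** *One can find a level $i$ and a set $M$ of outer heads such that $W(M)\le2\varepsilon W$ and $x(M\cap\Omega(f))\ge(1-\varepsilon)\mu(f)$ for every bad edge $f$ of level $i$.*

*Proof.* If $\mu(f)>0$, let $\theta(f)$ be the largest $t$ such that the members of $\Omega(f)$ of weight at least $t$ have mass at least $\varepsilon\mu(f)$. The members of weight at most $\theta(f)$ then have mass at least $(1-\varepsilon)\mu(f)$. Let $M_i$ be the union of these latter sets over the bad edges $f$ of level $i$.

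Fix $t>0$. Let $E_t$ be the set of edges with $\theta(f)\ge t$, and let $E_t^{\downarrow}$ consist of these edges and their descendants. A member of $M_i$ of weight at least $t$ contains a bad edge of level $i$ in $E_t$. Since it reaches the top of its branch, it contains a highest such edge $f$. These highest edges have disjoint sets of descendants, and each satisfies $\mu(f)<\sigma(f)/\varepsilon$. Hence

$$x(\{s\in M_i:w_s\ge t\})\le\frac1\varepsilon\sum_{e\in E_t^{\downarrow}\text{ of level }i}\Delta(e).$$

The sum of $\Delta$ over all of $E_t^{\downarrow}$ telescopes to the sum of $\tau(f)\le\mu(f)$ over the highest edges $f$ of $E_t$. Their sets $\Omega(f)$ are disjoint, and in each of them at least an $\varepsilon$-fraction of the mass has weight at least $t$. Therefore

$$\sum_{i=1}^mx(\{s\in M_i:w_s\ge t\})\le\varepsilon^{-2}\,x(\{h\in H:w_h\ge t\}).$$

Integrating over $t$ gives $\sum_iW(M_i)\le2W/\varepsilon^2$. As $m=\varepsilon^{-3}$, one of the sets $M_i$ is as required. ∎

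Fix this level $i$ and put $\kappa=\kappa_{i-1}$. In each branch, take the highest edges $e$ with $\mu(e)\le\kappa$. Each of them, together with its descendants, forms a *block* with top $e$. A segment meets at most one block, and an outer head meeting a block contains its top. By Lemma 4.2(iv) and $a\le\kappa$, two heads of an inner link lie in the same block.

**Theorem 7.2.** *If $x$ is accepted, one can sample in polynomial time a mixed solution that serves every edge and has expected cost at most $W+W_{\rm out}+O(\varepsilon)W$.*

*Proof.* Independently for each block, with top $e$, draw a copy $\zeta^e$ of $\zeta$ conditioned on

$$\tau(e)\le\zeta^e(\Omega(e))\le\kappa/\varepsilon.\tag{7}$$

By (6) and Markov's inequality, this event has probability at least $1-2\varepsilon$. Thus $\mathbb E\zeta^e\le(1+3\varepsilon)\bar x\le2\bar x$. If the head of $h$ meets this block, let $\beta_h$ be the value of $\zeta^e$ on that head. Define a mixed solution as follows.

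1. For an inner link with two heads, $z_\ell$ is the common value $\beta_h$ of its halves. For every other link, $z_\ell=0$.
2. For an inner or exceptional half, $y_h=\beta_h$ if $\beta_h$ is defined, and $y_h=0$ otherwise.
3. For an outer half with $\beta_h$ defined, $y_h=(1-\alpha_h)\beta_h+\alpha_hc_h$, where $\alpha_h\in[0,1]$ is the least constant with $\mathbb Ey_h\ge x_h$. For every other outer half, $y_h=x_h$.

Always $\mathbb Ey_h\le(1+3\varepsilon)x_h$, and inner links are paid for at most once. So the expected cost is at most $W+W_{\rm out}+O(\varepsilon)W$.

Raise every exceptional half to $\min\{c_h,x_h/\varepsilon\}\ge x_h$, and raise to $x$ the halves whose heads are in $M$. This costs at most $4\varepsilon W$. We now distinguish three kinds of edges.

*Edges in blocks.* Apply Lemma 5.3 to each block and its cover $\zeta^e$. The families $H_Q$ are disjoint, so the total expected cost is $O(\varepsilon)W$.

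*Edges of level $i$.* Let $f$ be such an edge. We first show that the outer halves contribute at least $\tau(f)-\varepsilon\mu(f)$ to $y(H(f))$. If $f$ is bad, this follows from Lemma 7.1 and $\tau(f)\le\mu(f)$. If $f$ is not bad, then (7) shows that they contribute at least

$$\sum_{\text{block tops }e\text{ below }f}\tau(e)=\tau(f)-\sigma(f)\ge\tau(f)-\varepsilon\mu(f).$$

The equality holds by telescoping, since every descendant of $f$ has level $i$ or lies in a block.

Next, let $\varphi$ attain the minimum (5) for $f$. Every segment satisfies $\mathbb E[\varphi\zeta_s]\le\min\{c_s,x_s/\varepsilon\}$. Multiply the inequality $b_f\le\sum_{s\ni f}\zeta_s$ by $\varphi$ and take expectations. Using (3) for the inner heads and Lemma 4.2(ii) for the tails, we obtain

$$b_f\le\tau(f)+\sum_{h\in H(f)\text{ exceptional}}\min\{c_h,x_h/\varepsilon\}+\frac{a+2\varepsilon}\varepsilon.$$

The exceptional halves contribute at least the middle term to $y(H(f))$. The last term is at most $2a/\varepsilon=2\varepsilon\kappa_0\le2\varepsilon\lambda(f)$. Hence $y(H(f))\ge b_f-3\varepsilon\lambda(f)$, and $f$ is served.

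*All other edges.* These have load greater than $\kappa_i$, whether they are light or not. Let $S$ be a set of outer halves, and let $S_e$ consist of those whose heads meet the block with top $e$. For the values defined in step 3 we have $\mathbb Ey(S)\ge x(S)$. By independence and (7),

$$\operatorname{Var}y(S)\le\sum_e\mathbb E[\beta(S_e)^2]\le\frac\kappa\varepsilon\sum_e\mathbb E\beta(S_e)\le\frac{2\kappa}\varepsilon\,x(S).$$

So $y$ is $(2\kappa/\varepsilon)$-concentrated on the outer halves, and it remains so after raising. Corollary 4.3 serves these edges at expected cost $O(\varepsilon)W$. ∎

## 8. The approximation algorithm

Let $\tilde w_\ell=w_\ell$ if $\ell$ is vertical, and $\tilde w_\ell=\frac32w_\ell$ otherwise. After scaling, we may assume that $\tilde w$ is integral.

It remains to remove the last condition in (2) and to find an accepted vector. Suppose that $Ax\ge b$ and $0\le x\le c$. Call $\ell$ *saturated* if $(1+\sqrt\varepsilon)x_\ell>c_\ell$. The *residual instance* of $x$ is obtained by deleting the saturated links and subtracting their full capacities from the demands of the edges they cover, with negative demands replaced by 0.

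The restriction of $x$ satisfies (2) in the residual instance. Also, every feasible solution of (1) restricts to a feasible solution of the residual instance. So an inequality found there by Corollary 5.2 is valid for (1).

For an integer $B$, the *test* of $x$ first checks $Ax\ge b$, $0\le x\le c$ and $\tilde w^Tx\le B$. It then checks that the restriction of $x$ is accepted in the residual instance. If $x$ fails, the test returns an inequality separating it from

$$\mathcal R_B=\operatorname{conv}\{z:\ z\text{ feasible for (1)},\ \tilde w^Tz\le B\}.$$

We use the test in the usual round-or-cut fashion.

**ROUNDING ALGORITHM FOR THE GRAPHIC IP PROBLEM**

**Input:** A pair $(G,T)$, a root, and vectors $w,b,c$ as in (1).

1. For a given $B$, run the ellipsoid method to find a point of $\mathcal R_B$, with the test as separation oracle. Stop with success as soon as a point passes the test.
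2. By binary search between $-1$ and $\tilde w^Tc$, find $B$ such that step 1 succeeds for $B$, with a point $x$, and does not succeed for $B-1$.
3. In the residual instance of $x$, sample the mixed solutions of Theorems 6.2 and 7.2, and convert both by Lemma 3.1.
4. Take the cheaper result and add $c_\ell$ copies of every saturated link.

**Output:** A feasible solution $\hat z$ of (1).

**Theorem 8.1.** *For every fixed $\eta>0$ there is a choice of $\varepsilon$ for which the following holds. On every feasible instance of (1) with nonnegative weights, and for every root, the algorithm runs in polynomial time and returns a feasible solution $\hat z$. For every feasible solution $z^*$,*

$$\mathbb E[w^T\hat z]\le(1+\eta)\,w^Tz^*+\frac12\sum_{\ell\text{ nonvertical}}w_\ell z^*_\ell.$$

*In particular, the expected weight of $\hat z$ is at most $3/2+\eta$ times the optimum.*

*Proof.* The vertices of $\mathcal R_B$ have polynomial encoding length. Until a point passes, the test is a correct separation oracle for $\mathcal R_B$, and every point of $\mathcal R_B$ passes. By (F3), step 1 takes polynomial time and succeeds whenever $\mathcal R_B\ne\emptyset$. It succeeds for $B=\tilde w^Tc$ and not for $B=-1$. Thus step 2 ends with $\mathcal R_{B-1}=\emptyset$, and

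$$\tilde w^Tx\le B\le\tilde w^Tz^*.$$

In the residual instance, the expected weight of the cheaper solution is at most the average of the two bounds, namely

$$W+\tfrac12(W_{\rm in}+W_{\rm out})+O(\sqrt\varepsilon)W\le(1+O(\sqrt\varepsilon))\sum_{\ell\text{ not saturated}}\tilde w_\ell x_\ell.$$

A saturated link adds weight $w_\ell c_\ell\le(1+\sqrt\varepsilon)w_\ell x_\ell$. The output is feasible by the definition of the residual instance, and

$$\mathbb E[w^T\hat z]\le(1+O(\sqrt\varepsilon))B\le\tilde w^Tz^*+O(\sqrt\varepsilon)\,w^Tz^*.$$

Choose $\varepsilon$ so that the last term is at most $\eta\,w^Tz^*$. ∎

## 9. Further extensions

The expectation can be moved from the weight to the running time. The algorithm knows $B$, and steps 3 and 4 produce expected weight at most $(1+O(\sqrt\varepsilon))B$. By Markov's inequality, an expected number $O(1/\sqrt\varepsilon)$ of repetitions yields a solution within a further factor $1+\sqrt\varepsilon$ of this bound. We thus obtain an algorithm with expected polynomial running time whose output always has weight at most $3/2+\eta$ times the optimum.

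The theorem also applies to cut requirements on a laminar family $\mathcal L$ of proper node subsets of a graph. Form the inclusion tree of $\mathcal L\cup\{V\}$, and map each node of the graph to the smallest member containing it. An edge of the graph leaves $S\in\mathcal L$ exactly when its image covers the tree edge above $S$. This gives an instance of (1).

**Corollary 9.1.** *Consider a graph with nonnegative edge weights and integral capacities, a laminar family $\mathcal L$, and integral requirements $b_S\ge0$. For every fixed $\eta>0$, there is a randomized polynomial time algorithm with expected ratio $3/2+\eta$ for choosing a minimum weight multiset of edges, within the capacities, with at least $b_S$ edges leaving each $S\in\mathcal L$, whenever such a multiset exists.*
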